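\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,mdframed}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathcal R}
\newcommand{\V}{\mathcal V}
\newcommand{\Lg}{\mathcal L}
\newcommand{\Oh}{\mathcal O}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Lazy Lagrangians with Noisy Predictions:\\ Minimax Bias--Variance Rates for Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online convex optimization with adversarial budget constraints when the learner receives a noisy prediction of the next cost and constraint gradients. Existing optimistic bounds grow with the square root of the total squared prediction error, so they remain of order $\sqrt T$ whenever the noise persists. We split this error into squared bias $B$ and variance $S$, and determine the price of each. On the $N$-dimensional ball, for $H$-smooth functions with $H\le\sqrt S$, the minimax rate of regret plus constraint violation is, up to logarithms,
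\[
\sqrt B+\min\big\{\sqrt N,\ (HS)^{1/3}+S^{1/4}\big\}.
\]
The upper bound $\sqrt B+\sqrt N$ holds on every convex body and without smoothness. Hence, in fixed dimension, unbiased predictions give polylogarithmic regret and violation although their total error is linear in $T$. The term $S^{1/4}$ is caused by the constraints, and in high dimension a single linear budget forces it. One lazy primal-dual algorithm attains all the upper bounds with high probability. It needs no knowledge of $T,B,S,H$, no Slater condition, and no predictions of the constraint values.
\end{abstract}

\section{Introduction}

In online convex optimization (OCO) \cite{zinkevich}, a learner repeatedly picks a point $x_t$ in a convex set $\X\subset\RR^N$ and then pays $f_t(x_t)$, for a convex function $f_t$ that it did not know. In \emph{constrained} OCO each round also brings a vector $g_t=(g_t^{(1)},\dots,g_t^{(d)})$ of convex functions, which record the consumption of $d$ resources in excess of their allowances. The learner is judged by its \emph{regret} and its \emph{constraint violation}:
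\begin{equation}\label{eq:metrics}
\R_T=\max_{u\in\X_T}\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),\qquad
\V_T=\Big\|\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+\Big\|.
\end{equation}
The benchmark ranges over
\[
\X_T=\{u\in\X:\ g_t(u)\preceq0\ \text{ for all }t\le T\}.
\]
Some such restriction is needed. Against points that are feasible only in aggregate, the two metrics cannot both be sublinear \cite{mannor}, even if $f_t$ and $g_t$ are shown before $x_t$ is chosen \cite{llp}.

Anderson, Iosifidis and Leith \cite{llp} asked how far untrusted predictions of the next functions can lower \eqref{eq:metrics}. The best available answers have order $\sqrt{E_T}$, where $E_T$ is the sum of squared errors of the predicted gradients \cite{lekeufack,abdullah}. This improves on the prediction-free order $\sqrt T$ only if the average error tends to zero. A predictor that is off by one percent in every round improves only the constant.

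Yet much of a prediction's error may be noise. A scheduler may inspect a random sample of the waiting jobs. A forecast may be randomly quantized for transmission, or perturbed for privacy. A model may be right with some probability and otherwise return a zero-mean guess. In these cases $E_T$ grows linearly, although the (suitably scaled) prediction is correct on average. This leads to the question studied here: \emph{what are the separate prices of the bias and of the variance of a predictor, and how do budget constraints change them?}

\subsection{Related Work}

Long-term constraints in OCO go back to \cite{mannor,mahdavi}. Without predictions, Sinha and Vaze \cite{sinha} obtained $\Oh(\sqrt T)$ regret and $\Oh(\sqrt T\log T)$ violation through an exponential penalty; see also \cite{yulee}. Optimistic bounds of order $\sqrt{E_T}$ appear in \cite{rakhlin,mohri}. The LLP algorithm of \cite{llp} brought optimism to time-varying budgets by means of lazy primal and dual updates. Lekeufack and Jordan \cite{lekeufack} then reached the order $\sqrt{E_T}$ for both metrics, and \cite{abdullah} extends this to memory and dynamic benchmarks. These two works keep cost and constraint errors separate, and they control the stricter violation $\sum_t[g_t(x_t)]_+$. None of these optimistic bounds distinguishes noise from bias.

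Without budgets, some kinds of imperfect advice are known to beat $\sqrt T$. Hints correlated with a linear cost give logarithmic regret on strongly convex domains, but not on the cube \cite{dekel,imperfect,sublinear}. Queries that compare the current cost at two points help on general domains \cite{queried,probes}. Also, suppose that linear costs are fixed in advance and predicted with i.i.d.\ additive noise. Then following the predicted leader is the be-the-perturbed-leader rule of \cite{kalai}, whose expected regret is bounded. That observation needs a fixed noise law, and it does not cover bias, nonlinear functions or constraints.

We borrow several tools. Displacing an iterate along a hint to earn a negative regret term is the idea of \cite{dekel,imperfect,sublinear}. Keeping such a displacement feasible with a barrier follows \cite{abernethy}, and barriers are combined with optimism in \cite{rakhlin}. Our second primal rule uses the regularized Gibbs density of \cite{gopi}, through its mean and covariance as in \cite{bubeck}. The lazy multiplier and the use of a prescient quantity come from \cite{llp}, and our epochs are a piecewise form of the penalty in \cite{sinha}. A moving price appears in the lower bound of \cite{braverman}, where it is an exogenous random walk.

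\subsection{Contributions}

Let $B_T$ and $S_T$ be the accumulated squared bias and variance of the predictions, defined in \eqref{eq:BS}. They exist for every predictor, and $B_T+S_T$ is the accumulated mean squared error up to constant factors. We give an algorithm, LLN (\emph{Lazy Lagrangians with Noisy predictions}), and prove three theorems.

Theorem~\ref{thm:upper} bounds the regret and violation of LLN. Bias costs $\sqrt{B_T}$. Variance costs at most $\tO(\sqrt N)$, however much of it accumulates. For $H$-smooth functions on the ball it also costs at most $\tO(H+(HS_T)^{1/3}+S_T^{1/4})$, in any dimension. A parameter $\rho$ trades regret against violation.

Theorem~\ref{thm:lower} gives a matching lower bound on the ball, jointly in the dimension, bias, variance, smoothness and $\rho$, when the number of constraints is unrestricted.

Theorem~\ref{thm:single} shows that in high dimension one linear constraint already forces $S_T^{1/4}$. Without that constraint the regret is $\Oh(\sqrt{\log T})$. Thus a budget changes the exponent, whereas without predictions it costs only a logarithm \cite{sinha}. Table~\ref{tab} lists the rates for noise of constant size.

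\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Paper}&\textbf{Regret}&\textbf{Violation}&\textbf{Conditions}\\
\midrule
\cite{llp}&$\Oh(T^{5/8})$&$\Oh(T^{3/4})$&optimistic\\
\cite{sinha}&$\Oh(\sqrt T)$&$\tO(\sqrt T)$&ignores predictions\\
\cite{lekeufack,abdullah}&$\Oh(\sqrt T)$&$\tO(\sqrt T)$&optimistic\\
\midrule
LLN&$\tO(\sqrt N)$&$\tO(\sqrt N)$&convex functions; any convex body\\
&$\tO(T^{1/3})$&$\tO(T^{1/3})$&$1$-smooth functions; ball; any $N$\\
&$\tO(T^{1/4})$&$\tO(T^{1/4})$&affine functions; ball; any $N$\\
&$\Oh(\sqrt{\log T})$&--&linear costs, no constraints; ball; any $N$\\
\bottomrule
\end{tabular}
\medskip
\caption{Guarantees for unbiased predictions with variance of order one in every round.}
\label{tab}
\end{table}

\subsection{Assumptions and Notation}

Vectors carry the Euclidean norm and matrices the spectral norm. The positive part $[\cdot]_+$ acts coordinatewise. The letters $c,C$ denote positive absolute constants, and $\tO$ hides logarithmic factors and terms. Put $h_t=(f_t,g_t)$. Round $t$ proceeds as follows.
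\begin{enumerate}
\item The environment picks $h_t$, knowing all earlier rounds.
\item The learner names a point $y_t\in\X$. Let $J_t\in\RR^{N\times(d+1)}$ have as columns the gradients of the components of $h_t$ at $y_t$, or subgradients selected by the environment.
\item The learner receives a possibly random prediction $\tilde J_t$ of $J_t$ and plays $x_t\in\X$.
\item The learner observes $h_t$ and $J_t$.
\end{enumerate}
Let $\mathcal F_t$ contain everything up to and including step 2 of round $t$, and write $\E_t=\E[\,\cdot\mid\mathcal F_t]$. Define
\begin{equation}\label{eq:BS}
\beta_t=\|\E_t\tilde J_t-J_t\|,\qquad B_T=\sum_{t=1}^T\beta_t^2,\qquad
S_T=\sum_{t=1}^T\E_t\|\tilde J_t-\E_t\tilde J_t\|^2 .
\end{equation}
These expectations are conditional on the true functions. In particular, the whole error of a deterministic predictor counts as bias. The law of the noise is unknown and may depend on the history and on $h_t$.

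We use the following assumptions, with all bounds scaled to one.

\noindent\textbf{A1}. $\X$ is a compact convex subset of the unit ball with nonempty interior, and $\X_T\neq\emptyset$ for all $T$.

\noindent\textbf{A2}. The map $h_t$ is $1$-Lipschitz with convex components, and $\|g_t(x)\|\le1$ on $\X$.

\noindent\textbf{A3}. $\|J_t\|\le1$ and $\|\tilde J_t\|\le1$.

\noindent\textbf{A4}. For every $w\succeq0$ with $\|w\|\le1$, the function $w^\top h_t$ has an $H$-Lipschitz gradient. We allow $H=\infty$, which imposes nothing. Affine functions have $H=0$.

We fix a $\nu$-self-concordant barrier $\varphi$ of $\X$, with $\nu\ge1$. Every convex body has one with $\nu=\Oh(N)$, and for the unit ball $\varphi(x)=-\ln(1-\|x\|^2)$ has $\nu=1$ \cite{nn}.

\subsection{Paper Organization}

Section~\ref{sec:alg} presents LLN and proves its guarantee. Section~\ref{sec:rates} derives the rates and shows that they are optimal. Section~\ref{sec:single} treats a single budget, and Section~\ref{sec:concl} concludes. The Appendix analyzes the two primal rules and gives two complementary examples.

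\section{The LLN Algorithm}\label{sec:alg}

Optimistic algorithms usually pass the prediction through a projection or a minimization. Such nonlinear maps can turn zero-mean noise into systematic loss. LLN instead plays an \emph{affine} function of the prediction, and chooses its lazy iterate so that this move is always feasible.

Time is divided into epochs. Each epoch has a threshold $M\ge16$ and a cost weight $\omega\in(0,1/2]$. Given an input $\rho\in(0,1]$, put
\[
\eta=\frac{16}{M},\qquad \kappa=\frac1{128M},\qquad
\Psi(Q)=\frac\kappa2\|[Q]_+\|^2,\qquad Q_t=\rho\sum_{i\le t}g_i(x_i).
\]
In this section, sums over $i$ include only rounds of the current epoch. In particular $Q_{t-1}=0$ in its first round. The Lagrangian of round $t$ is
\[
\Lg_t(x)=\omega f_t(x)+\Psi\big(Q_{t-1}+\rho g_t(x)\big)-\Psi(Q_{t-1}).
\]

A \emph{primal rule} supplies the point $y_t$ and a matrix $P_t\succeq0$. LLN forms the lazy multiplier $\lambda_t=\kappa[Q_{t-1}]_+$ and plays
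\begin{equation}\label{eq:play}
x_t=y_t-P_t\tilde v_t,\qquad\text{where}\quad \tilde v_t=\tilde J_tw_t,\quad w_t=(\omega,\rho\lambda_t).
\end{equation}
After the round it computes the \emph{prescient} multiplier and gradient
\[
\hat\lambda_t=\kappa[Q_{t-1}+\rho g_t(y_t)]_+,\qquad \hat w_t=(\omega,\rho\hat\lambda_t),\qquad v_t=J_t\hat w_t .
\]
They are evaluated at $y_t$, so they do not depend on the noise of round $t$. It also forms
\[
D_t(x)=\Lg_t(x)-\Lg_t(y_t)-v_t^\top(x-y_t),\qquad
\ell_t(x)=v_t^\top(x-y_t)+\tfrac12D_t(x).
\]

There are two primal rules. The \emph{barrier rule} uses $r(x)=\frac2\eta\|x\|^2+8\eta\varphi(x)$ and sets
\begin{equation}\label{eq:barrier}
y_t=\arg\min_x\Big\{r(x)+\sum_{i<t}v_i^\top x\Big\},\qquad P_t=4\big(\nabla^2r(y_t)\big)^{-1}.
\end{equation}
The \emph{Gibbs rule} uses $\gamma=2^{-19}/\eta$ and a probability density $p_t$ on $\X$:
\begin{equation}\label{eq:gibbs}
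p_t(x)\propto\exp\Big(-\frac{4\gamma}{\eta}\|x\|^2-\gamma\sum_{i<t}\ell_i(x)\Big),\qquad
y_t=\operatorname{mean}(p_t),\qquad P_t=8\gamma\operatorname{Cov}(p_t).
\end{equation}

Bias and variance cannot be observed. LLN therefore tunes itself with the penalized regret of the epoch, which can:
\begin{equation}\label{eq:Z}
Z_t=\max_{u\in\X_t}\sum_{i\le t}\big(\Lg_i(x_i)-\omega f_i(u)\big)
=\Psi(Q_t)+\omega\max_{u\in\X_t}\sum_{i\le t}\big(f_i(x_i)-f_i(u)\big).
\end{equation}

\begin{algorithm}[t]
\caption{Lazy Lagrangians with Noisy predictions (\textbf{LLN})}
\begin{algorithmic}
\STATE \textbf{Input:} $\rho\in(0,1]$. Start an epoch with $M=16$, $\omega=1/2$ and the barrier rule.
\FOR{$t=1,2,\dots$}
\STATE Compute $(y_t,P_t)$ from the current rule, \eqref{eq:barrier} or \eqref{eq:gibbs}.
\STATE Receive $\tilde J_t$ and play $x_t$ as in \eqref{eq:play}.
\STATE Observe $h_t,J_t$ and compute $v_t,\ell_t,Q_t,Z_t$.
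\IF{$Z_t>M$}
\STATE Double $M$, switch to the other rule, set $\omega=1/2$, and start a new epoch.
\ELSIF{$\|[Q_t]_+\|\ge32M$}
\STATE Halve $\omega$ and start a new epoch.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Performance}. For $\delta\in(0,1]$, let $L_T=\ln(2T/\delta)$ and
\begin{align*}
U_T^{\rm gib}&=\sqrt{B_T}+\sqrt{NL_T},\\
U_T^{\rm bar}&=\sqrt{B_T}+\sqrt{\nu L_T}+\min\Big\{\sqrt T,\ H+(HS_T)^{1/3}+\sqrt\rho\,S_T^{1/4}\Big\}.
\end{align*}
When $H=\infty$, the last minimum is $\sqrt T$.

\begin{mdframed}
\begin{theorem}\label{thm:upper}
Assume (\textbf{A1})--(\textbf{A4}) and let $U_T=\min\{U_T^{\rm gib},U_T^{\rm bar}\}$. LLN always plays in $\X$. With probability at least $1-\delta$, simultaneously for all $T$,
\[
\R_T\le C\,U_T,\qquad\qquad \V_T\le\frac C\rho\,U_T\ln(2T).
\]
\end{theorem}
\end{mdframed}

\textbf{Discussion}. The algorithm is not told $T,\delta,H,B_T$ or $S_T$, and $C$ does not depend on $d$. Since $B_T\le4T$, even adversarial predictions leave both metrics at $\tO(\sqrt{T+\nu})$ when $\rho=1$.

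The exponents have a simple origin. A step of size $\eta$ along a noisy direction costs nothing on average when the function is linear. Under curvature $H$ it costs $H\eta^2$ per unit of variance. Balancing $H\eta^2S_T$ against the regularization cost $1/\eta$ gives $(HS_T)^{1/3}$. A budget that must be met to within $M$ adds curvature of order $1/M$, and $M=(S_T/M)^{1/3}$ gives $S_T^{1/4}$. The Gibbs rule offsets all curvature losses against the gap in Jensen's inequality, and pays for the dimension instead.

We assume that \eqref{eq:barrier}--\eqref{eq:Z} are computed exactly, and we have not optimized constants. The next two subsections bound both metrics by the threshold $M_T$ used in round $T$. The third bounds $M_T$.

\subsection{Regret Bound}

At the start of each round $\|[Q_{t-1}]_+\|<32M$. Hence, for all $x\in\X$,
\begin{equation}\label{eq:dual}
\|[Q_{t-1}+\rho g_t(x)]_+\|\le33M,\qquad \|\nabla\Psi(Q_{t-1}+\rho g_t(x))\|\le\tfrac12,\qquad\|\lambda_t\|\le\tfrac12 .
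\end{equation}
So $w_t,\hat w_t,v_t,\tilde v_t$ have norm at most one. The sets $\X_t$ shrink, so one round raises \eqref{eq:Z} by at most $2\omega+\frac12\le\frac32$. It follows that $Z_t\le2M$ in every round.

Call the consecutive epochs that share a value of $M$ a \emph{stage}. Fix $T$ and $u\in\X_T$, and consider a stage that has $n$ epochs up to time $T$. Let $R^{(j)}$ be the regret against $u$ during its $j$th epoch, in which $\omega=2^{-j}$. By \eqref{eq:Z}, $R^{(n)}\le2M\,2^n$. Each earlier epoch ended with $\Psi(Q_t)\ge\kappa(32M)^2/2=4M$, and therefore
\begin{equation}\label{eq:neg}
R^{(j)}\le-2M\,2^j\qquad(j<n).
\end{equation}
The regret of the stage is thus at most $2M(2^n-\sum_{j=1}^{n-1}2^j)=4M$. Thresholds double between stages, so
\begin{equation}\label{eq:RM}
\R_T\le8M_T.
\end{equation}

\subsection{Constraint Violation Bound}

Since $R^{(j)}\ge-2T$, inequality \eqref{eq:neg} gives $2^j\le T$ for $j<n$. So a stage has at most $\log_2(2T)$ epochs. By \eqref{eq:dual}, each epoch has $\|[Q_t]_+\|\le33M$ throughout. The map $Q\mapsto\|[Q]_+\|$ is subadditive, and summing over epochs and stages gives
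\begin{equation}\label{eq:VM}
\rho\V_T\le66M_T\log_2(2T).
\end{equation}

\subsection{Threshold Bound}

Write
\[
q_t=v_t^\top P_tv_t,\qquad \Delta_t=\|\hat\lambda_t-\lambda_t\|,\qquad K=H+\kappa\rho^2 .
\]
The first lemma concerns one round. Its term in $\Delta_t$ is the reason why constraint values need not be predicted.

\begin{lemma}\label{lem:round}
The functions $\Lg_t$ and $\ell_t$ are convex and $1$-Lipschitz. The function $D_t$ is convex, nonnegative and $2$-Lipschitz, with $D_t(y_t)=0$. If $H<\infty$, then $D_t(x)\le\frac K2\|x-y_t\|^2$. For every $u\in\X_t$,
\begin{equation}\label{eq:round}
\Lg_t(x_t)-\omega f_t(u)\le D_t(x_t)-\ell_t(u)-v_t^\top P_t\tilde v_t-\frac{\Delta_t^2}{4\kappa}.
\end{equation}
\end{lemma}

\begin{proof}
The function $\Psi$ is convex and coordinatewise nondecreasing, so $\Lg_t$ is convex. Its gradient $\nabla\Psi(Q)=\kappa[Q]_+$ is $\kappa$-Lipschitz, which gives \cite[Thm.~2.1.5]{nesterov}
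\begin{equation}\label{eq:coco}
\frac{\|\nabla\Psi(Q)-\nabla\Psi(Q')\|^2}{2\kappa}\le\Psi(Q)-\Psi(Q')-\nabla\Psi(Q')^\top(Q-Q')\le\frac\kappa2\|Q-Q'\|^2.
\end{equation}
Let $w(y)=(\omega,\rho\nabla\Psi(Q_{t-1}+\rho g_t(y)))$. This vector is nonnegative, and $\|w(y)\|\le1$ by \eqref{eq:dual}. From \eqref{eq:coco}, for $x,y\in\X$,
\[
0\le\Lg_t(x)-\Lg_t(y)-w(y)^\top\big(h_t(x)-h_t(y)\big)\le\frac{\kappa\rho^2}2\|x-y\|^2 .
\]
The left inequality shows that $\Lg_t$ is $1$-Lipschitz. At $y=y_t$ we have $w(y)=\hat w_t$. There the left inequality and the convexity of $\hat w_t^\top h_t$ give $D_t\ge0$, while the right inequality and (\textbf{A4}) give the quadratic bound. The other listed properties follow from the definitions, since $\ell_t$ is the average of $\Lg_t(x)-\Lg_t(y_t)$ and $v_t^\top(x-y_t)$.

Since $g_t(u)\preceq0$, we have two lower bounds on the benchmark's cost:
\begin{align*}
\omega f_t(u)&\ge\Lg_t(u)=\Lg_t(y_t)+v_t^\top(u-y_t)+D_t(u),\\
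\omega f_t(u)&\ge\hat w_t^\top h_t(u)\ge\hat w_t^\top h_t(y_t)+v_t^\top(u-y_t)
\ge\Lg_t(y_t)+v_t^\top(u-y_t)+\frac{\Delta_t^2}{2\kappa}.
\end{align*}
The last step is \eqref{eq:coco} with $Q=Q_{t-1}$ and $Q'=Q_{t-1}+\rho g_t(y_t)$. Average the two bounds and subtract the result from $\Lg_t(x_t)=\Lg_t(y_t)-v_t^\top P_t\tilde v_t+D_t(x_t)$.
\end{proof}

The next two lemmas hold on every sample path, for all $t\le T$ and $u\in\X$. They are proved in the Appendix.

\begin{lemma}\label{lem:barrier}
Under the barrier rule, $P_t\preceq\eta I$, $x_t\in\X$, and
\[
-\sum_{i\le t}\ell_i(u)\le\frac2\eta+2+8\eta\nu\ln T+\frac14\sum_{i\le t}q_i .
\]
\end{lemma}

\begin{lemma}\label{lem:gibbs}
Under the Gibbs rule, $P_t\preceq\eta I$, $x_t\in\X$, and
\[
\sum_{i\le t}\big(D_i(x_i)-\ell_i(u)\big)\le\frac4\eta+2+2^{19}\eta N\ln T+\frac14\sum_{i\le t}q_i .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
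Decompose $\tilde v_t=v_t+b_t+\xi_t$, where
\[
b_t=(\E_t\tilde J_t-J_t)w_t+J_t(w_t-\hat w_t),\qquad \xi_t=(\tilde J_t-\E_t\tilde J_t)w_t .
\]
The quantities $P_t,v_t,b_t$ are $\mathcal F_t$-measurable. Moreover $\|b_t\|\le\beta_t+\Delta_t$, $\E_t\xi_t=0$ and $\|\xi_t\|\le2$.

\emph{Step 1: the noise.} We have $|v_t^\top P_t\tilde v_t|\le\|P_tv_t\|\le\sqrt{\eta q_t}$. Hoeffding's lemma, and the inequality $e^a\le1+2a$ on $[0,1]$, give respectively
\[
\E_t\exp\Big(-\frac{v_t^\top P_t\xi_t}{2\eta}-\frac{q_t}{8\eta}\Big)\le1,\qquad
\E_t\exp\Big(\frac{\|\xi_t\|^2-2\E_t\|\xi_t\|^2}{4}\Big)\le1 .
\]
For each $s$, take running products of these factors over the epoch that starts in round $s$, if there is one. Whether round $t$ belongs to that epoch is $\mathcal F_t$-measurable, so both products are nonnegative supermartingales. By Ville's inequality, each ever exceeds $4s^2/\delta$ with probability at most $\delta/(4s^2)$. These probabilities sum to less than $\delta$, and $\ln(4s^2/\delta)\le2L_T$ for $s\le T$. So with probability at least $1-\delta$, for all $t\le T$,
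\begin{equation}\label{eq:noise}
-\sum_{i\le t}v_i^\top P_i\xi_i\le\frac14\sum_{i\le t}q_i+4\eta L_T,\qquad
\sum_{i\le t}\|\xi_i\|^2\le2S_T+8L_T .
\end{equation}
We work on this event.

\emph{Step 2: the gain from the predictions.} By Cauchy--Schwarz, $|v_i^\top P_ib_i|\le q_i/4+\eta\|b_i\|^2$. Together with \eqref{eq:noise}, this gives
\begin{equation}\label{eq:gain}
-\sum_{i\le t}v_i^\top P_i\tilde v_i\le-\frac12\sum_{i\le t}q_i+\eta\sum_{i\le t}\|b_i\|^2+4\eta L_T .
\end{equation}
The variance does not appear in this inequality.

\emph{Step 3: curvature under the barrier rule.} We always have $D_i(x_i)\le2\|P_i\tilde v_i\|\le2\eta$. If $M\ge100H$, then $K\eta\le1/6$, and Lemma~\ref{lem:round} and \eqref{eq:noise} give also
\begin{align*}
\sum_{i\le t}D_i(x_i)&\le\frac{3K}2\sum_{i\le t}\big(\eta q_i+\eta^2\|b_i\|^2+\eta^2\|\xi_i\|^2\big)\\
&\le\frac14\sum_{i\le t}q_i+\frac\eta4\sum_{i\le t}\|b_i\|^2+3K\eta^2S_T+2\eta L_T .
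\end{align*}

\emph{Step 4: summation.} Sum \eqref{eq:round} over the epoch and insert \eqref{eq:gain}. Then use Lemma~\ref{lem:gibbs}, or Lemma~\ref{lem:barrier} with Step 3. In each case the total coefficient of $\sum q_i$ is nonpositive. The remaining terms in $b_i$ and $\Delta_i$ satisfy
\[
\frac54\eta\|b_i\|^2-\frac{\Delta_i^2}{4\kappa}\le3\eta\beta_i^2,
\]
because $5\eta/2\le1/(4\kappa)$. Since $4/\eta+2\le3M/8$, we obtain
\[
Z_t\le\frac{3M}8+\frac{16}M(3B_T+6L_T)+\Gamma,
\]
where we may take
\[
\Gamma=\begin{cases}
2^{23}N\ln T/M&\text{Gibbs rule},\\[2pt]
(128\nu\ln T+32T)/M&\text{barrier rule},\\[2pt]
128\nu\ln T/M+768HS_T/M^2+6\rho^2S_T/M^3&\text{barrier rule, }M\ge100H.
\end{cases}
\]
Hence there is an absolute constant $C_0$ such that $Z_t\le M$ for all $t\le T$ in any Gibbs stage with $M\ge C_0U_T^{\rm gib}$, and in any barrier stage with $M\ge C_0U_T^{\rm bar}$. Such a stage does not end by time $T$.

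If $M_T\ge64$, the stages with thresholds $M_T/2$ and $M_T/4$ have both ended, and they used different rules. Thus $M_T\le\max\{32,4C_0U_T\}$. Since $U_T\ge\sqrt{\ln2}$, the theorem follows from \eqref{eq:RM} and \eqref{eq:VM}.
\end{proof}

\section{Convergence Rates}\label{sec:rates}

\subsection{Unbiased Predictions}

Since $S_T\le4T$, Theorem~\ref{thm:upper} has the following consequences.

\begin{corollary}\label{cor:unbiased}
Suppose $\E_t\tilde J_t=J_t$ for all $t$, and run LLN with $\rho=1$. Each of the following holds with probability at least $1-\delta$, for all $T$.
\begin{enumerate}
\item[(a)] On any domain, $\R_T=\Oh(\sqrt{NL_T})$ and $\V_T=\Oh(\sqrt{NL_T}\ln(2T))$.
\item[(b)] On the unit ball of any dimension, $\R_T$ and $\V_T$ are $\tO(T^{1/3})$ if $H\le1$, and $\tO(T^{1/4})$ if $H=0$.
\item[(c)] On the unit ball, if the costs are linear and $g_t\equiv0$, then $\R_T=\Oh(\sqrt{L_T})$.
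\end{enumerate}
\end{corollary}

For (c), note that the multipliers vanish. The run then does not depend on $\rho$, and we may let $\rho\to0$.

The corollary also covers predictors that are usually wrong. Suppose that, given $\mathcal F_t$, the prediction equals $J_t$ with a known probability $\alpha>0$ and is otherwise a zero-mean guess. The learner is not told which case occurred. Then $\tilde J_t$ is unbiased for the functions $\alpha h_t$. Running LLN on these functions gives $\R_T,\V_T=\tO(\sqrt N/\alpha)$.

\subsection{Worst-Case Environments}

Let $\X$ be the unit ball of $\RR^N$. Fix $\rho\in(0,1]$, $H\in[0,\infty]$ and integers $0\le B\le T$ and $1\le S\le T$. Define
\[
\mathfrak M=\inf_{\text{learner}}\ \sup_{\text{environment}}\ \E[\R_T+\rho\V_T].
\]
The learner may randomize and knows all the parameters. The environments satisfy (\textbf{A1})--(\textbf{A4}), have $B_T\le B$ and $S_T\le S$ almost surely, and may use any number $d$ of constraints.

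\begin{mdframed}
\begin{theorem}\label{thm:lower}
Let
\[
\Phi=\sqrt B+\min\Big\{\sqrt N,\ \sqrt S,\ (HS)^{1/3}+\sqrt\rho\,S^{1/4}\Big\}.
\]
Then $\mathfrak M\ge c\,\Phi$. If $H\le\sqrt S$, or if $S=T$, then also
\[
\mathfrak M\le C(1+\Phi)\ln^{3/2}(2T).
\]
\end{theorem}
\end{mdframed}

When $H\le\sqrt S$, deleting the entry $\sqrt S$ changes $\Phi$ by at most a factor of two. With $\rho=1$ this gives the rate in the abstract. In the lower bound the functions are drawn before play starts. The bound remains valid if the learner is given the whole predicted function rather than one gradient.

Two other features of Theorem~\ref{thm:upper} are also necessary. The term $\sqrt\nu$ cannot be dropped on general domains, and slack in one round must be allowed to offset excess in another. The proof is in the Appendix.

\begin{lemma}\label{lem:necessary}
(a) On the cube $[-N^{-1/2},N^{-1/2}]^N$, which has a barrier with $\nu=N$, linear costs with unbiased predictions can force $\E\R_T\ge\sqrt N/9$ for $T\ge N$.

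(b) On the unit ball with $N\ge T$, affine functions with $d=1$ and exact gradient predictions can force $\E\big[\R_T+\sum_t[g_t(x_t)]_+\big]\ge\sqrt T/4$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lowerproof}

\emph{Upper bound.} Apply Theorem~\ref{thm:upper} with $\nu=1$ and $\delta=1/T$. The failure event contributes at most $3$, since $\R_T+\rho\V_T\le3T$. If $H\le\sqrt S$, then $H\le(HS)^{1/3}\le\sqrt S$. If $H>\sqrt S$ and $S=T$, use the entry $\sqrt T$ of $U_T^{\rm bar}$. In both cases $U_T\le C(1+\Phi)\sqrt{\ln(2T)}$.

For the lower bound we build three environments. Each uses zero functions and zero predictions after its listed rounds, and has $g_t\equiv0$ unless stated otherwise. Write $x(j)$ for the $j$th coordinate of $x$. Let $s_1,s_2,\dots$ be independent uniform signs. Khintchine's inequality gives $\E|s_1+\dots+s_m|\ge\sqrt{m/2}$.

\emph{Bias.} For $B$ rounds let $f_t(x)=s_tx(1)$ and $\tilde J_t=0$. Then $B_T=B$, $S_T=0$ and $\E\R_T\ge\sqrt{B/2}$.

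\emph{A common construction.} Put $k=\min\{N,S\}$, $m=\lfloor S/k\rfloor$ and $n=km\in[S/2,S]$. Given $0<\zeta\le\sqrt k/3$, set $\eps=\zeta/\sqrt n\le1/3$. Round $t\le n$ uses the coordinate $j_t=\lceil t/m\rceil$, and we write $z_t=x_t(j_t)$.

The \emph{base cost} of the round is $-\eps s_tx(j_t)$. It is predicted by $-\tilde s_tx(j_t)$, where the sign $\tilde s_t$ equals $s_t$ with probability $(1+\eps)/2$. This prediction is unbiased and has variance at most one. Given the learner's information, $s_t$ has mean $\eps\tilde s_t$. So the learner's conditional expected base cost is
\begin{equation}\label{eq:base}
-\eps^2\tilde s_tz_t\ \ge\ -\eps^2|z_t| .
\end{equation}
Define $u(j)=k^{-1/2}\operatorname{sign}\big(\sum_{t:j_t=j}s_t\big)$ for $j\le k$, and $u(j)=0$ otherwise. Then $\|u\|\le1$, and the expected total base cost of $u$ is at most $-\eps\sqrt{km/2}=-\zeta/\sqrt2$.

In the next two environments, halving all functions and predictions ensures (\textbf{A2})--(\textbf{A4}). This only halves the bounds, so we compute without it.

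\emph{Curvature.} Suppose $H>0$. Take $\zeta=\min\{\sqrt k/3,(Hn)^{1/3}\}$ and $H'=\zeta^3/n\le H$. Add $\psi(x(j_t))$ to both the cost and its prediction, where
\[
\psi(z)=\max_{|\theta|\le1}\Big(\theta z-\frac{\theta^2}{2H'}\Big)\le\frac{H'z^2}2 .
\]
This Huber function is convex, $1$-Lipschitz and $H'$-smooth. Choosing $\theta=\eps^2\tilde s_t$ shows that the learner's conditional expected cost is at least $-\eps^4/(2H')$. The addition costs $u$ at most $nH'/(2k)$. Therefore
\[
\E\R_T\ge\frac\zeta{\sqrt2}-\frac{n\eps^4}{2H'}-\frac{nH'}{2k}
=\frac\zeta{\sqrt2}-\frac\zeta2-\frac{\zeta^3}{2k}\ge\frac\zeta7 .
\]

\emph{Constraints.} Take $\zeta=\min\{\sqrt k/3,\sqrt\rho\,n^{1/4}\}$, the base costs, and $d=2n$. Components $2t-1$ and $2t$ of $g_t(x)$ are $\pm x(j_t)-k^{-1/2}$, and the others are zero. The constraints are predicted exactly. Then $u\in\X_T$, and by Cauchy--Schwarz
\[
\V_T=\Big(\sum_{t\le n}\big[|z_t|-k^{-1/2}\big]_+^2\Big)^{1/2}\ge\frac1{\sqrt n}\sum_{t\le n}\big(|z_t|-k^{-1/2}\big).
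\]
Hence $\eps^2\sum_t|z_t|\le\zeta^2/\sqrt k+\zeta^2\V_T/\sqrt n\le\zeta/3+\rho\V_T$. With \eqref{eq:base}, this gives
\[
\E[\R_T+\rho\V_T]\ge\frac{\zeta}{\sqrt2}-\frac\zeta3\ge\frac\zeta3 .
\]

Finally, $\min\{a,b+b'\}\le\min\{a,b\}+\min\{a,b'\}$ for nonnegative numbers. So the largest of the three lower bounds is at least $c\Phi$. \hfill$\square$

\section{A Single Budget Constraint}\label{sec:single}

The last construction uses many constraints, which prevents the learner from repairing an excess later. With one budget such repairs are possible. An environment that reacts to past actions can nevertheless force the same rate.

\begin{mdframed}
\begin{theorem}\label{thm:single}
Let $\X$ be the unit ball, let $\rho\in(0,1]$, and let $S$ be an integer with $1\le S\le\min\{T,N/2\}$. There is an environment with linear costs, one linear constraint, $B_T=0$ and $S_T\le S$, in which every learner has
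\[
\E[\R_T+\rho\V_T]\ge\tfrac1{32}\sqrt\rho\,S^{1/4}.
\]
\end{theorem}
\end{mdframed}

This should be compared with Corollary~\ref{cor:unbiased}(c). Acting on a noisy prediction makes the learner's consumption fluctuate. The environment lets the reward for consumption follow the amount already consumed, so that undoing a fluctuation has a quadratic cost.

\begin{proof}
Set
\[
\zeta=\tfrac14\sqrt\rho\,S^{1/4},\qquad \eps=\frac{\zeta}{\sqrt S}\le\frac14,\qquad W=\frac{4\zeta}\rho\ge1,\qquad \vartheta=\frac\rho{4W}.
\]

\emph{Functions.} Round $t$ uses its own pair of coordinates $x^{[t]}\in\RR^2$. Write $z_t=x_t^{[t]}$, and let $\mathbf e_1,\mathbf e_2$ be the standard basis of $\RR^2$. Draw $i_t\in\{1,2\}$ and $s_t\in\{\pm1\}$ uniformly and independently. Put $a_t=\mathbf e_{i_t}$ and $o_t=s_t\mathbf e_{3-i_t}$. With $G_t=\sum_{j=1}^tg_j(x_j)$, define
\[
g_t(x)=a_t^\top x^{[t]},\qquad f_t(x)=-\pi_tg_t(x)-\eps\,o_t^\top x^{[t]},\qquad \pi_t=\frac\rho2+\vartheta G_{t-1}.
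\]
Let $\tau$ be the first round in which $|G_t|\ge W$ or $t=S$. Afterwards all functions and predictions are zero. Then $\pi_t\in[0,1]$ for $t\le\tau$, and $|G_\tau|\le W+1\le2W$.

\emph{Predictions.} Let $i_t'$ equal $i_t$ with probability $3/4$, and $3-i_t$ otherwise. Put $\tilde a_t=\frac32\mathbf e_{i_t'}-\frac12\mathbf e_{3-i_t'}$. Independently, let $\tilde o_t$ take each value $o\in\{\pm\mathbf e_1,\pm\mathbf e_2\}$ with probability $(1+2\eps\,o^\top o_t)/4$. Then $\E_t\tilde a_t=a_t$ and $\E_t\tilde o_t=\eps o_t$.

The predicted gradients are $-\pi_t\tilde a_t-\tilde o_t$ for the cost and $\tilde a_t$ for the constraint. They are unbiased, and both $J_t$ and $\tilde J_t$ have Frobenius norm at most $4$. Dividing all functions and predictions by $4$, which we do at the end, therefore gives (\textbf{A2}), (\textbf{A3}) and $S_T\le S$.

Condition on the earlier rounds, the learner's randomness and $(i_t',\tilde o_t)$, and denote this expectation by $\E'$. Averaged over $s_t$, the law of $\tilde o_t$ is uniform for either value of $i_t$. So each value of $i_t$ has posterior probability at least $1/4$. Given also $i_t$, the mean of $s_t$ is $2\eps\,\tilde o_t^\top\mathbf e_{3-i_t}$. Thus $\E'(a_t^\top z_t)^2\ge\|z_t\|^2/4$ and $\|\E'o_t\|\le2\eps$. For $Y_t=\frac\vartheta2g_t(x_t)^2-\eps\,o_t^\top z_t$, we get on the event $\{t\le\tau\}$
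\begin{equation}\label{eq:Y}
\E'Y_t\ge\frac\vartheta8\|z_t\|^2-2\eps^2\|z_t\|\ge-\frac{8\eps^4}\vartheta .
\end{equation}

\emph{Accounting.} The point $u$ with $u^{[t]}=o_t/\sqrt\tau$ for $t\le\tau$, and zeros elsewhere, lies in $\X_T$. Its total cost is $-\eps\sqrt\tau$. Also
\[
\sum_{t\le\tau}\pi_tg_t(x_t)=\frac\rho2G_\tau+\frac\vartheta2\Big(G_\tau^2-\sum_{t\le\tau}g_t(x_t)^2\Big).
\]
Since $\V_T=[G_\tau]_+$ and $\vartheta G_\tau^2/2\le\rho|G_\tau|/4$, it follows that
\[
\R_T+\rho\V_T\ge\eps\sqrt\tau+\frac\rho4|G_\tau|+\sum_{t\le\tau}Y_t\ge\zeta+\sum_{t\le\tau}Y_t .
\]
The last step holds because $\tau=S$ or $|G_\tau|\ge W$. The event $\{t\le\tau\}$ is decided before round $t$, so \eqref{eq:Y} gives
\[
\E[\R_T+\rho\V_T]\ge\zeta-\frac{8\eps^4S}\vartheta=\zeta-\frac{128\zeta^5}{\rho^2S}=\frac\zeta2 .
\]
Dividing by $4$ completes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}

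The total squared error does not determine the value of a predictor in constrained OCO. Bias costs its square root. Variance costs at most the square root of the dimension, up to logarithms. On a high-dimensional ball it costs its cube root for smooth functions and its fourth root for affine ones, and the fourth root is due to the budgets. One lazy algorithm attains these rates by responding affinely to the predictions.

Our bounds leave logarithmic gaps. They also do not settle the case of one constraint with affine functions when $N$ is much smaller than $S$. There, for $B=0$ and $\rho=1$, the rate lies between $N^{1/4}$ and $\min\{\sqrt N,S^{1/4}\}$, up to logarithms. Finally, we do not know whether Theorem~\ref{thm:single} holds for environments that cannot react to the learner.

\section{Appendix}

In the first two proofs, the rounds of the epoch played so far are renumbered $1,\dots,n$, with $n\le T$.

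\subsection{Proof of Lemma~\ref{lem:barrier}}

We use three standard facts \cite{nn,nesterov}. Let $F$ be $\varphi$ plus a convex quadratic, so that $F$ is self-concordant, and let $y$ be an interior point of $\X$.
\begin{enumerate}
\item[(i)] If $z^\top\nabla^2F(y)z<1$, then $y+z\in\X$.
\item[(ii)] If $\chi=\big(\nabla F(y)^\top\nabla^2F(y)^{-1}\nabla F(y)\big)^{1/2}\le1/2$, then $F(y)-\min F\le-\chi-\ln(1-\chi)\le\chi^2$.
\item[(iii)] For $u\in\X$ and $a\in(0,1]$, we have $\varphi((1-a)u+ay)\le\varphi(y)+\nu\ln(1/a)$.
\end{enumerate}

Since $\nabla^2r\succeq(4/\eta)I$, we have $P_t\preceq\eta I$. Let $F_t(x)=\big(r(x)+\sum_{i\le t}v_i^\top x\big)/(8\eta)$. The point $y_t$ minimizes $F_{t-1}$, so
\[
\nabla F_t(y_t)=\frac{v_t}{8\eta},\qquad\nabla^2F_t(y_t)=\frac{P_t^{-1}}{2\eta}.
\]
For $z=-P_t\tilde v_t$, the quadratic form in (i) equals $\tilde v_t^\top P_t\tilde v_t/(2\eta)\le1/2$. Hence $x_t\in\X$. In (ii) we have $\chi^2=q_t/(32\eta)\le1/32$, and therefore
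\[
8\eta\min F_t\ge8\eta F_t(y_t)-\frac{q_t}4=8\eta\min F_{t-1}+v_t^\top y_t-\frac{q_t}4 .
\]
Summing gives, for every interior point $u'$,
\[
\sum_{t\le n}v_t^\top(y_t-u')\le r(u')-\min r+\frac14\sum_{t\le n}q_t .
\]
Take $u'=(1-1/n)u+x^\circ/n$, where $x^\circ$ minimizes $\varphi$. By (iii), $r(u')-\min r\le2/\eta+8\eta\nu\ln n$. Replacing $u'$ by $u$ changes the left side by at most $2$. Finally, $-\ell_t(u)\le v_t^\top(y_t-u)$ because $D_t\ge0$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:gibbs}}

We use two facts about log-concave laws.
\begin{enumerate}
\item[(P)] Suppose a density on a convex body is proportional to $\exp(-\|x\|^2/(2\sigma^2)-A(x))$, with $A$ convex. Then $\Var(\phi)\le\sigma^2\E\|\nabla\phi\|^2$ for every Lipschitz function $\phi$. This is the Poincar\'e form of the Brascamp--Lieb inequality \cite{bl}.
\item[(T)] A real log-concave variable $Y$ with $\E Y^2=s^2$ satisfies $\Pr(|Y|>as)\le e^{1-a}$ for all $a\ge0$ \cite[Lemma~5.17]{lv}. Linear images of log-concave laws are log-concave.
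\end{enumerate}
Integrating (T) gives $\E|Y|^j\le e\,j!\,s^j$. If $\E Y=0$, it follows that
\begin{equation}\label{eq:lc}
\E[Y]_+\ge\frac s{34},\qquad\qquad \ln\E e^{\theta Y}\le\theta^2s^2\quad\text{when }|\theta|s\le\frac18 .
\end{equation}
The first bound uses $\E[Y]_+=\E|Y|/2$ and $s^4\le\E|Y|\cdot\E|Y|^3$. The second uses $\E e^{\theta Y}\le1+\theta^2s^2/2+e\sum_{j\ge3}(|\theta|s)^j$.

By Lemma~\ref{lem:round}, the density $p_t$ satisfies (P) with $\sigma^2=\eta/(8\gamma)$. Note that $\gamma\sigma=2^{-11}$. Fix a round and drop its index. Expectations below are over $x\sim p$, and $\Sigma=\operatorname{Cov}(p)$. Applied to linear functions, (P) gives $\Sigma\preceq\sigma^2I$. Hence $P=8\gamma\Sigma\preceq\eta I$.

\emph{Step 1: the action is feasible and $D(x_t)\le\E D/4$.} Let $\mathcal Z$ be the closure of the convex set
\[
\big\{\E[\chi(x)(x-y)]:\ \chi:\X\to[0,1]\text{ measurable}\big\}.
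\]
Its support function in direction $\theta$ is $\E[\theta^\top(x-y)]_+$. By \eqref{eq:lc}, this is at least $\sqrt{\theta^\top\Sigma\theta}/34$. For $z=-4P\tilde v=-32\gamma\Sigma\tilde v$, Cauchy--Schwarz gives
\[
\theta^\top z\le32\gamma\sigma\sqrt{\theta^\top\Sigma\theta}=\sqrt{\theta^\top\Sigma\theta}/64\qquad\text{for all }\theta .
\]
Hence $z\in\mathcal Z$.

For every $\chi$ as above, the point $y+\E[\chi(x)(x-y)]=\E[\chi(x)x+(1-\chi(x))y]$ lies in $\X$. By convexity and $D(y)=0$, the value of $D$ at this point is at most $\E[\chi D]\le\E D$. Both properties pass to the closure, so they hold for $y+z$. Since $x_t=y+z/4$, we conclude that $x_t\in\X$ and $D(x_t)\le\E D/4$.

\emph{Step 2: $\ln\E e^{-\gamma D}\le-\frac\gamma2\E D$.} Consider any density satisfying (P) with this $\sigma$, and write $D=\min\{D,2\sigma\}+[D-2\sigma]_+$. The first part has variance at most $2\sigma\E D$. The gradient of the second has norm at most $2$ and vanishes almost everywhere on $\{D\le2\sigma\}$. By (P) and Markov's inequality, its variance is at most $4\sigma^2\Pr(D>2\sigma)\le2\sigma\E D$. Thus
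\[
\Var(D)\le8\sigma\,\E D .
\]
As $D$ is convex, this applies to the density proportional to $p\,e^{-\theta D}$ for each $\theta\ge0$. Let $m(\theta)$ be the mean of $D$ under that density. Then $-m'(\theta)$ is the corresponding variance, so $m'\ge-8\sigma m$. For $\theta\le\gamma$ we get $m(\theta)\ge e^{-8\gamma\sigma}m(0)\ge m(0)/2$. The claim follows from $\ln\E e^{-\gamma D}=-\int_0^\gamma m(\theta)\,d\theta$.

\emph{Step 3: summation.} Since $2\gamma\sqrt{v^\top\Sigma v}\le2^{-10}$, we may apply \eqref{eq:lc} to $Y=v^\top(x-y)$ with $\theta=-2\gamma$. Cauchy--Schwarz and Steps 1 and 2 give
\begin{align*}
\frac1\gamma\ln\E e^{-\gamma\ell}
&\le\frac1{2\gamma}\ln\E e^{-2\gamma v^\top(x-y)}+\frac1{2\gamma}\ln\E e^{-\gamma D}\\
&\le2\gamma\,v^\top\Sigma v-\frac14\E D\ \le\ \frac{q_t}4-D_t(x_t).
\end{align*}
Let $I_t=\int_\X\exp\big(-4\gamma\|x\|^2/\eta-\gamma\sum_{i\le t}\ell_i(x)\big)dx$. The left side above is $\gamma^{-1}\ln(I_t/I_{t-1})$, so
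\[
\frac1\gamma\ln\frac{I_n}{I_0}\le\sum_{t\le n}\Big(\frac{q_t}4-D_t(x_t)\Big).
\]
We have $I_0\le\operatorname{vol}(\X)$. The set $(1-1/n)u+\X/n\subseteq\X$ has volume $n^{-N}\operatorname{vol}(\X)$. On this set $\sum_t\ell_t(x)\le\sum_t\ell_t(u)+2$, because each $\ell_t$ is $1$-Lipschitz. Therefore
\[
\frac1\gamma\ln\frac{I_n}{I_0}\ge-\frac{N\ln n}\gamma-\frac4\eta-2-\sum_{t\le n}\ell_t(u).
\]
Comparing the last two displays, with $1/\gamma=2^{19}\eta$, proves the lemma. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:necessary}}

(a) The barrier is $-\sum_j\ln(1/N-x(j)^2)$. Use the base costs of Section~\ref{sec:lowerproof} with $k=n=N$ and $\zeta=\sqrt N/3$. The benchmark $u$ lies in the cube, and $|z_t|\le N^{-1/2}$. By \eqref{eq:base},
\[
\E\R_T\ge\frac{\zeta}{\sqrt2}-\frac{\zeta^2}{\sqrt N}\ge\frac{\sqrt N}9 .
\]

(b) Let $f_t(x)=-x(t)/4$ and $g_t(x)=(x(t)-s_t/\sqrt T)/2$, with independent uniform signs $s_t$. The gradients do not depend on the signs, so exact gradient predictions reveal nothing about them. The point $u$ with $u(t)=s_t/\sqrt T$ for $t\le T$, and zeros elsewhere, lies in $\X_T$. It satisfies $f_t(x)-f_t(u)=-g_t(x)/2$. Hence
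\[
\R_T+\sum_{t}[g_t(x_t)]_+\ge\frac12\sum_t|g_t(x_t)| .
\]
Since $x_t$ is independent of $s_t$, we have $\E|g_t(x_t)|\ge1/(2\sqrt T)$. Summing over $t$ gives the claim. \hfill$\square$

\end{document}
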